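\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\er}{\mathcal{E}}
\newcommand{\res}{\mathcal{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Di}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Sharp Estimates on the Generalization Error of\\ Physics Informed Neural Networks for Radiative Transfer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We bound the generalization error of physics informed neural networks (PINNs) for radiative transfer with stability constants that are independent of the speed of light $c$, the final time and the absorption. For symmetric scattering of optical thickness $\tau$, the initial, boundary and interior losses enter with weights of order $\tau/c$, $\tau$ and $\tau^2$, and each order is optimal. Our main result determines when the boundary weight can be lowered. If the domain is convex or $C^{1,1}$, and the medium near its boundary is opaque with modulus of continuity $m$, then this weight is at most $C\exp(C\int_{1/\tau}^1m(y)^2\,dy/y)$. A lower bound of the same form holds on the cube. Hence the usual boundary loss is uniformly stable in the diffusive regime, for all such media, if and only if $m$ satisfies the square Dini condition.
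\end{abstract}

\section{Introduction}
Radiation that is emitted, absorbed and scattered has to be computed in stellar atmospheres, clouds, reactors and biological tissue. In a static medium, its intensity $u$ solves the \emph{radiative transfer equation}
\begin{equation}\label{eq:rte}
\frac1c u_t+\omega\cdot\nabla u+ku+Qu=f,\qquad
Qu(x,v)=\int_V q(x,v,v')\big(u(x,v)-u(x,v')\big)\,dv'.
\end{equation}
Here $t\in(0,T)$, $x\in D\subset\R^d$, and $v=(\omega,\nu)\in V=\mathbb S^{d-1}\times\Lambda$ collects angle and frequency. The constant $c$ is the speed of light, $k\ge0$ is the absorption coefficient and $q\ge0$ is the scattering kernel.

The large number of variables makes grids expensive. Mishra and Molinaro \cite{MM} therefore approximated $u$ by a \emph{physics informed neural network} (PINN), which is trained on the residuals of \eqref{eq:rte}. Their main theoretical result \cite[Lemma A.1]{MM}, reviewed in \cite{DM}, bounds the $L^2$ error $\er_G$ of the network by
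\begin{equation}\label{eq:old}
\er_G^2\le\big(T+c\hat CT^2\exp(c\hat CT)\big)\big(J_{tb}+cJ_{sb}+cJ_{int}\big).
\end{equation}
The numbers $J_{tb},J_{sb},J_{int}$ are the initial, boundary and interior losses together with their quadrature errors, and $\hat C$ grows linearly with the scattering coefficient. The factor in \eqref{eq:old} is thus exponential both in $cT$ and in the \emph{optical thickness} $\tau$, the inverse of the Knudsen number. The steady estimate \cite[Lemma B.1]{MM} needs positive absorption and a coercivity condition. Absorption is also needed to include scattering in the recent analysis \cite{Dang}.

More is known about the stability of the steady equation. Egger and Schlottbom proved well-posedness with voids and without absorption \cite{ES1}, and gave $L^p$ bounds that are exponential in $\tau$ for general kernels \cite{ES2}. Scaled least-squares functionals for thick media go back to Manteuffel, Ressel and Starke \cite{MRS}. The closest result on PINNs is due to Lu, Wang and Xu \cite{LWX}. For steady, uniformly opaque media with a spectral gap, they control the error by suitably scaled macroscopic and microscopic residuals. Their estimate \cite[(4.4)]{LWX} multiplies the $L^2$ boundary loss by $\tau$, and they remove this factor only when the boundary residual is an isotropic $H^{1/2}$ function up to $O(1/\tau)$. The same factor appears in \cite[Theorem 2.4]{DFRV}. For constant isotropic scattering in a smooth domain, the test functions of Guo and Wu \cite{GW} gain this factor back. These works do not decide which weight the boundary loss needs in a heterogeneous medium.

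We answer this question and improve \eqref{eq:old} as follows.
\begin{itemize}
\item We remove the growth in $c$ and $T$ and all lower bounds on the coefficients. For symmetric kernels we obtain explicit weights of order $\tau/c$, $\tau$ and $\tau^2$, where $\tau$ only has to bound the transport cross section (Theorem \ref{thm:1}).
\item If the medium is opaque near the boundary, with modulus of continuity $m$, we lower the boundary weight to $C\exp(C\int_{1/\tau}^1m(y)^2dy/y)$. This is bounded for H\"older continuous media, and the interior of the medium is arbitrary (Theorem \ref{thm:2}).
\item We prove that the three general weights have optimal order, and that the second bound is optimal up to the value of $C$ (Theorem \ref{thm:3}).
\end{itemize}
The resulting threshold $\int_0^1m(y)^2dy/y<\infty$ is the one that governs the absolute continuity of elliptic measure, by the work of Fabes, Jerison and Kenig \cite{FJK} and Caffarelli, Fabes and Kenig \cite{CFK}. That theory suggested our result, and Section \ref{sec:riesz} borrows Riesz products and their convolution extensions from \cite{MoMo,FKP}. Our proofs work directly with \eqref{eq:rte} at finite $\tau$ and use no elliptic estimates.

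Section \ref{sec:2} states the estimates, Section \ref{sec:3} constructs the examples that show their optimality, and Section \ref{sec:4} discusses their scope. The upper bounds are proved in the two appendices, which do not depend on Section \ref{sec:3}.

\section{Physics informed neural networks for \eqref{eq:rte}}\label{sec:2}

\subsection{The model}
Let $D$ be a bounded Lipschitz domain, with lengths scaled so that it lies in a ball of radius one. The measure $dv$ is the product of normalized surface measure and a probability measure on $\Lambda$. In the monochromatic case $\Lambda$ is a point. The functions $k(x,v)$ and $q(x,v,v')$ are nonnegative, bounded and measurable. The model of \cite{MM} has $q=\sigma(x,\nu)\Phi(v,v')$ with $\Phi\ge0$ and $\int\Phi\,dv'\le1$; any deficit in this integral is added to $k$. We prescribe $u=u_0$ at $t=0$ and $u=u_b$ on $\Gamma_-$, where
\[
\Gamma_\pm=\{(t,x,v)\in(0,T)\times\partial D\times V:\ \pm\,\omega\cdot n(x)>0\}.
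\]

We write $\|\cdot\|$, $\|\cdot\|_0$ and $\|\cdot\|_\pm$ for the norms of $L^2((0,T)\times D\times V)$, $L^2(D\times V)$ and $L^2(\Gamma_\pm;|\omega\cdot n|)$. Integrals with no domain or variable indicated are over $(0,T)\times D\times V$. The inner product and norm of $L^2(V)$ are $\langle\cdot,\cdot\rangle$ and $|\cdot|_V$. We put
\[
\bar\phi=\int_V\phi\,dv,\qquad \phi^\perp=\phi-\bar\phi .
\]
Solutions are $L^2$ functions that are absolutely continuous along almost every characteristic. For square integrable data they exist and are unique (Lemma \ref{lem:gen}). Their outgoing traces are square integrable and Green's formula holds \cite[Chapter XXI]{DL}.

\emph{All upper bounds below also hold for the steady equation}, with the same proofs. One deletes the time variable and the initial terms, and sets $cT=\infty$.

We call $q$ \emph{symmetric} if $q(x,v,v')=q(x,v',v)$. This holds in \cite{MM} whenever $\sigma=\sigma(x)$. The \emph{optical thickness} is any number $\tau\ge1$ that bounds the transport cross section,
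\begin{equation}\label{eq:tau}
\sigma_{tr}(x,v):=\int_Vq(x,v,v')(1-\omega\cdot\omega')\,dv'\le\tau,\qquad\text{and}\qquad\eps:=1/\tau .
\end{equation}
For symmetric $q$, the operator $Q=Q(x)$ is self-adjoint on $L^2(V)$, and
\begin{equation}\label{eq:form}
\langle Q\phi,\phi\rangle=\frac12\iint q\,(\phi(v)-\phi(v'))^2dv\,dv',\qquad \sum_{i=1}^d\langle Q\omega_i,\omega_i\rangle\le\tau .
\end{equation}

\subsection{Residuals, quadrature rules and training errors}
Let $u^*$ be a trained network. We use only that $u^*$ is bounded and has bounded, continuous first derivatives in $(t,x)$. Its residuals are $\res_{tb}=u^*|_{t=0}-u_0$, $\res_{sb}=u^*|_{\Gamma_-}-u_b$, and the residual $\res_{int}$ of \eqref{eq:rte}, in which the scattering integral is replaced by a quadrature rule with $N_S$ nodes. If $E$ is the error of this rule, then $e=u^*-u$ solves
\begin{equation}\label{eq:err}
\frac1ce_t+\omega\cdot\nabla e+ke+Qe=r,\qquad e|_{t=0}=e_0,\qquad e|_{\Gamma_-}=g,
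\end{equation}
with $r=\res_{int}+E$, $e_0=\res_{tb}$ and $g=\res_{sb}$. The \emph{generalization error} is $\er_G=\|e\|$. Our estimates hold for any numbers that satisfy
\begin{equation}\label{eq:J}
\|e_0\|_0^2\le J_{tb},\qquad\|g\|_-^2\le J_{sb},\qquad\|r\|^2\le J_{int}.
\end{equation}

The squared \emph{training errors} $(\er_T^{tb})^2,(\er_T^{sb})^2,(\er_T^{int})^2$ are the quadratures of the squared residuals at $N_{tb},N_{sb},N_{int}$ training points. Assume, as in \cite{MM}, that the integrals are pulled back to unit cubes, that the integrands have finite Hardy--Krause variation, that Sobol points are used, and that $\|E\|^2\le C^*N_S^{-2\ell}$ for a rule of order $\ell$. By the Koksma--Hlawka inequality \cite{Caf}, one may then take
\begin{equation}\label{eq:KH}
\begin{gathered}
J_{tb}=(\er_T^{tb})^2+C^*\frac{(\log N_{tb})^{2d}}{N_{tb}},\qquad
J_{sb}=(\er_T^{sb})^2+C^*\frac{(\log N_{sb})^{2d}}{N_{sb}},\\
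J_{int}=2(\er_T^{int})^2+2C^*\Big(\frac{(\log N_{int})^{2d+1}}{N_{int}}+N_S^{-2\ell}\Big),
\end{gathered}
\end{equation}
where $C^*$ depends on the network, the coefficients and the data. This step is taken unchanged from \cite{MM}.

\subsection{Estimates on the generalization error}
We begin with arbitrary media.

\begin{theorem}\label{thm:1}
Let \eqref{eq:J} hold.
\begin{enumerate}
\item[(i)] There is $C=C(d,\|q\|_\infty)$ such that $\er_G^2\le C(c^{-1}J_{tb}+J_{sb}+J_{int})$.
\item[(ii)] If $q$ is symmetric and $\Theta=\min\{2+4\tau,\,cT\}$, then
\begin{equation}\label{eq:main1}
\er_G^2\le\frac{5\Theta}cJ_{tb}+5\Theta J_{sb}+13\Theta^2J_{int}.
\end{equation}
\end{enumerate}
\end{theorem}

A \emph{modulus} is a nondecreasing function $m:(0,\infty)\to(0,1]$ such that $m(1)=1$ and $m(y)^2/y$ is nonincreasing. In particular $m$ is continuous and $m(y)^2\ge\min\{y,1\}$. We do not require $m(0+)=0$. Put
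\[
I_m(\tau)=\int_{1/\tau}^1\frac{m(y)^2}y\,dy .
\]
Let $\rho,\beta\in(0,1]$ and $U=\{x\in D:\operatorname{dist}(x,\partial D)<\rho\}$. Our assumptions are the following.
\begin{itemize}
\item[(H1)] Each point of $\partial D$ lies on the boundary of an open ball of radius $\rho$ that is disjoint from $D$.
\item[(H2)] There are Borel functions $s:\R^d\to[\beta,1]$ and $\chi:V\to\R^d$, with $|\chi|\le1/\beta$, such that for almost every $x\in U$,
\[
Q(x)\chi=\tau s(x)\,\omega,\qquad \langle Q(x)\phi,\phi\rangle\ge\beta\tau|\phi^\perp|_V^2\quad\text{for all }\phi\in L^2(V).
\]
\item[(H3)] $|s(x)-s(x')|\le\beta^{-1}m(|x-x'|)$ for all $x\neq x'$.
\end{itemize}
Since $m$ is subadditive, a function $s$ that satisfies (H3) on $U$ can be extended to $\R^d$ by McShane's formula and truncation.

\begin{theorem}\label{thm:2}
Let $q$ be symmetric and let \eqref{eq:J} and (H1)--(H3) hold. There is $C=C(D,\rho,\beta)$ such that
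\begin{equation}\label{eq:main2}
\er_G^2\le C\Big(\frac\tau cJ_{tb}+\exp\big(CI_m(\tau)\big)J_{sb}+\tau^2J_{int}\Big).
\end{equation}
If the inequality in (H2) holds throughout $D$, then $\tau^2J_{int}$ may be replaced by $\tau^2\|\bar r\|^2+\|r^\perp\|^2$.
\end{theorem}

We call weights $(\lambda_{tb},\lambda_{sb},\lambda_{int})$ \emph{admissible} for a medium if
\begin{equation}\label{eq:adm}
\|e\|^2\le\lambda_{tb}\|e_0\|_0^2+\lambda_{sb}\|g\|_{L^2(\Gamma_-)}^2+\lambda_{int}\|r\|^2
\end{equation}
for all $T$ and all solutions of \eqref{eq:err}. The unweighted norm of $g$ is the one in the loss of \cite{MM}, and it dominates $\|g\|_-$. Every solution of \eqref{eq:err} is the error of the zero network for suitable data.

\begin{theorem}\label{thm:3}
Let $D$ be the unit cube in $\R^3$, and consider monochromatic, isotropic scattering $q=\sigma(x)$ with $k=0$. There is an absolute constant $C$ such that admissible weights obey the following bounds for every $\tau\ge1$.
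\begin{enumerate}
\item[(i)] For $\sigma=\tau$, one has $\lambda_{tb}\ge\tau/(Cc)$ and $\lambda_{int}\ge\tau^2/C$.
\item[(ii)] For some $\sigma$ with values in $\{1,\tau\}$, one has $\lambda_{sb}\ge\tau/C$.
\item[(iii)] For every modulus $m$ there is $s:D\to[\frac14,1]$, independent of $\tau$, with $|s(x)-s(x')|\le m(|x-x'|)$, such that for $\sigma=\tau s$,
\[
\lambda_{sb}\ge C^{-1}\exp\big(I_m(\tau)/C\big).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
By Theorems \ref{thm:2} and \ref{thm:3}(iii), a boundary weight independent of $\tau$ is admissible for all opaque media with modulus $m$ \emph{if and only if}
\begin{equation}\label{eq:dini}
\int_0^1\frac{m(y)^2}y\,dy<\infty .
\end{equation}
For $m(y)=(1+\log(1/y))^{-1/2}$ on $(0,1]$, the worst-case weight lies between two positive powers of $\log\tau$. For $m\equiv1$ it is at least a positive power of $\tau$.
\end{remark}

\begin{remark}
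The quantities $\tau\bar r$ and $r^\perp$ correspond to the macroscopic and microscopic residuals of \cite{LWX}. Under (H1)--(H3) and \eqref{eq:dini}, Theorem \ref{thm:2} removes the factor $\tau$ from \cite[(4.4)]{LWX} for arbitrary $L^2$ boundary residuals, and extends that estimate to all times. Theorem \ref{thm:3}(iii) shows that the assumptions of \cite{LWX} alone do not allow a bounded factor, even for a continuous medium. This example has $r=0$, so no choice of the interior loss can repair it.
\end{remark}

\begin{remark}
Convex domains, such as the cube of \cite{MM}, and $C^{1,1}$ domains satisfy (H1). Assumption (H2) covers two standard classes of kernels.

The first is $q=\sigma(x)\Phi(v,v')$, with $\sigma$ comparable to $\tau$ in $U$ and $\Phi$ symmetric, normalized and bounded below by a positive constant. The integral operator $K_\Phi$ is then a strict contraction on functions of mean zero, in $L^2$ and in $L^\infty$, and $\chi$ is a multiple of $\sum_{j\ge0}K_\Phi^j\omega$.

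The second consists of monochromatic kernels $q(x,\omega\cdot\omega')$ with the required gap, for which $\chi=\omega$ and $s=\sigma_{tr}/\tau$. For forward Henyey--Greenstein kernels the gap equals $\sigma_{tr}$, so \eqref{eq:main1} and \eqref{eq:main2} are uniform in the forward-peaked limit. If scattering does not change the frequency, the theorems apply to each frequency separately.
\end{remark}

\section{Examples}\label{sec:3}
We prove Theorem \ref{thm:3}, with $D=(-\frac12,\frac12)^2\times(0,1)$ and $Qe=\sigma e^\perp$. Applying \eqref{eq:adm} to time-independent solutions and letting $T\to\infty$, we see that admissible weights satisfy the steady version of \eqref{eq:adm}. The solution $e=1$ gives $\lambda_{sb}\ge1/C$ in every medium. We may therefore assume that $\tau$ is large in (ii), and that $I_m(\tau)$ is large in (iii).

\subsection{Radiative transfer in a homogeneous medium}
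Let $\sigma=\tau$, fix $0\ne\phi\in C_c^\infty(D)$ and set $w=\phi-\eps\,\omega\cdot\nabla\phi$. Then $w$ vanishes on the boundary, $\|w\|_0\ge\|\phi\|_0$, and
\[
\omega\cdot\nabla w+Qw=-\eps(\omega\cdot\nabla)^2\phi .
\]
Hence $\lambda_{int}\ge\tau^2/C$.

Next let $e$ solve \eqref{eq:err} with $e_0=w$ and $r=g=0$. Estimate \eqref{eq:short}, applied to $e-w$, gives $\|e-w\|^2\le Cc^2T^3\eps^2$. If $T$ is a small fixed multiple of $\tau/c$, then $\|e\|^2\ge T\|w\|_0^2/4$. Thus $\lambda_{tb}\ge\tau/(Cc)$, which proves (i).

\subsection{Stationary radiative transfer in a cavity}
Let $h=\tau^{-1/2}\le\frac18$ and write $\tilde x=(x_1,x_2)$. Put $\sigma=1$ in the convex cavity
\[
\mathcal C=\{x:\ |\tilde x|<h+x_3,\ 0<x_3<\tfrac18\},
\]
and $\sigma=\tau$ elsewhere. Let $e$ be the steady solution with $r=0$ whose inflow $g$ is the indicator of the window $\{|\tilde x|<h,\ x_3=0\}$. Then $\|g\|^2_{L^2(\Gamma_-)}\le C/\tau$, and we have to show $\|e\|\ge1/C$.

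Let $B\subset\mathcal C$ be the ball of radius $\frac1{64}$ about $(0,0,\frac1{16})$. From each point of $B$ the window subtends a solid angle of at least $h^2/C$, and the connecting segments lie in $\mathcal C$. So the unscattered part $e^{(0)}$ of $e$ has angular mean at least $1/(C\tau)$ on $B$. The difference $e-e^{(0)}$ has zero inflow and source $\sigma\overline{e^{(0)}}$. By positivity (Lemma \ref{lem:gen}),
\[
e\ge w/(C\tau),
\]
where $w$ is the solution with zero inflow and source $1_B$. Identity \eqref{eq:id} with $\psi=1$ gives
\[
X:=\|w\|_+^2+2\|\sqrt\sigma\,w^\perp\|^2=2\int_B\bar w\,dx .
\]

Take a smooth $\eta$ with $\eta=1$ on $[0,1]$ and $\eta=0$ on $[\frac32,\infty)$, and set
\[
\phi(x)=\eta\big(|\tilde x|/(h+x_3)\big)\,\eta(8x_3).
\]
Then $\phi=1$ on $\mathcal C$ and $\|\phi\|_{L^2(\partial D)}\le Ch$. At height $x_3$, the gradient of $\phi$ is at most $C/(h+x_3)$ and is supported in a set of area $C(h+x_3)^2$. Hence $\|\nabla\phi\|\le C$. Testing the equation for $w$ with $\phi$, and using $\sigma=\tau$ where $\nabla\phi\ne0$, we find
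\[
|B|=\int_{\Gamma_+}(\omega\cdot n)w\phi-\int w^\perp\,\omega\cdot\nabla\phi\le C(X/\tau)^{1/2}.
\]
So $X\ge\tau/C$ and $\int_B\bar e\,dx\ge1/C$. This proves (ii).

\subsection{Stationary radiative transfer in a medium that oscillates near the boundary}\label{sec:riesz}
We construct a medium in which inflow through the face $x_3=0$ reaches the interior mainly from a small set. Write $I=I_m(\tau)$ and let $\alpha\in(0,\frac12]$ be a small absolute constant. In Steps 1--3, the constants $C$ do not depend on $\alpha$.

\medskip\noindent\emph{Step 1: Riesz products.} Put $a_j=\alpha m(4^{-j})$ and
\[
P_N(x_1)=\prod_{j=0}^N(1+a_j\cos4^jx_1),\qquad P_{-1}=1 .
\]
The frequencies of $P_j-P_{j-1}$ exceed $\frac234^j$ in modulus, so the Fourier coefficients of $P_N$ have limits $h_l$, which are real and even in $l$. For $\varphi\in C_c^\infty(-\frac12,\frac12)$ and $0<y\le2$, define the smooth function
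\[
h[\varphi](x_1,y)=\sum_{l\in\mathbb Z}h_l\,\varphi(ly)\exp(ilx_1).
\]
Let $N=N(y)$ be given by $4^N\le1/y<4^{N+1}$, and write $P=P_{N(y)}(x_1)$ and $\mu=\alpha m(y)$. We claim that
\begin{equation}\label{eq:h}
|h[\varphi]-\varphi(0)P|+y|\nabla h[\varphi]|\le C_\varphi\,\mu P .
\end{equation}

The terms $P_j-P_{j-1}$ with $j>N$ do not contribute to $h[\varphi]$. Hence $h[\varphi]=\int_\R P_N(x_1-y\xi)\check\varphi(\xi)\,d\xi$, where $\check\varphi$ is a Schwartz function with integral $\varphi(0)$. Moreover,
\[
\Big|\log\frac{P_N(x_1-y\xi)}{P_N(x_1)}\Big|\le2\sum_{j=0}^Na_j\min\{2,4^jy|\xi|\}\le\min\{4\mu|\xi|,\ C\log(2+|\xi|)\}.
\]
The two bounds use $a_j\le\mu(4^jy)^{-1/2}$ and $a_j\le1$, respectively. The quotient therefore differs from $1$ by at most $4\mu|\xi|(2+|\xi|)^C$, which bounds the first term in \eqref{eq:h}. The second term is bounded in the same way, because $y\partial_1h[\varphi]=h[i\xi\varphi]$ and $y\partial_yh[\varphi]=h[\xi\varphi']$, and these symbols vanish at $\xi=0$.

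\medskip\noindent\emph{Step 2: the medium.} Fix a real even $\zeta\in C_c^\infty(-\frac12,\frac12)$ with $\zeta(0)=\zeta''(0)=1$. In the variables $(x_1,x_2,y)$, define the real functions
\[
p=y\,h[\zeta'(\xi)/\xi],\qquad F=2\big(h[i\zeta'],\,0,\,h[\zeta]\big),\qquad s=\frac{h[\zeta'']}{2h[\zeta]} .
\]
Termwise differentiation gives $\nabla p=(h[i\zeta'],0,h[\zeta''])$ and $\nabla\cdot F=0$. In particular $sF-\nabla p=((2s-1)h[i\zeta'],0,0)$. For small $\alpha$, \eqref{eq:h} yields
\begin{equation}\label{eq:pF}
\begin{aligned}
|p-yP|&\le C\mu yP,&\qquad |F-2P\mathbf e_3|+y|\nabla F|&\le C\mu P,\\
|s-\tfrac12|+y|\nabla s|&\le C\mu,& |sF-\nabla p|&\le C\mu^2P .
\end{aligned}
\end{equation}
The last error is quadratic in $\mu$, which is what the construction needs.

The medium is $\sigma(x)=\tau s(x_1,x_3)$. Consider two points at distance $\varrho$. If both have height at least $\varrho$, the values of $s$ differ by at most $C\alpha m(\varrho)$, by the gradient bound and because $m(y)/y$ is nonincreasing. Otherwise both heights are at most $2\varrho$, and the bound on $|s-\frac12|$ gives the same conclusion. For small $\alpha$, the function $s$ is thus as stated in (iii). Assumption (H2) holds throughout $D$ with $\beta=\frac14$ and $\chi=\omega$.

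\medskip\noindent\emph{Step 3: a barrier.} Let $y_0=\eps/\alpha$. Since $I\le\log\tau$ is large, we may assume $y_0\le1$. From now on $y=x_3+y_0$, and $p,F,P$ are evaluated at $(x_1,y)$, while $s=s(x_1,x_3)$. By \eqref{eq:pF}, treating $x_3\ge y_0$ and $x_3<y_0$ separately,
\[
|s(x_1,x_3)-s(x_1,y)|\le C\alpha y_0/y=C\eps/y .
\]
Consequently,
\begin{equation}\label{eq:shift}
|sF-\nabla p|\le C(\mu^2+\eps/y)P,\qquad|ysF-p\,\mathbf e_3|\le C\mu yP .
\end{equation}
For a constant $K\ge1$ and $\alpha\le1/(4K)$, define $\Psi$ on $[0,2]$ by $\Psi(0)=0$ and
\[
\Psi'(y)=\exp\Big(-\int_0^y\kappa(z)\frac{dz}z\Big),\qquad
\kappa(y)=K\Big(\alpha^4m(y)^2+\alpha^4\sqrt y+\frac{\eps^2}{y^2}\Big)1_{\{y\ge y_0\}} .
\]
Then $\kappa\le4K\alpha^2\le\alpha$. The function $\theta=\Psi/y$ satisfies
\[
0\le\theta-\Psi'=-y\theta'=\frac1y\int_0^y\kappa\Psi'\,dz\le\alpha\theta,
\]
so that $\Psi'\le\theta\le2\Psi'$.

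We apply Lemma \ref{lem:bar} with $W=\theta p$ and $b=\Psi'F$. Here $M$ is one third of the identity, so
\[
H=\frac{\kappa\Psi'F_3}{3y}\ge\frac{\kappa\Psi'P}{3y},\qquad WH\ge\tfrac16\kappa(\Psi'P)^2 .
\]
Since $sb-\nabla W=\theta(sF-\nabla p)+\theta'(ysF-p\,\mathbf e_3)$, the bounds \eqref{eq:pF} and \eqref{eq:shift} give
\[
|sb-\nabla W|^2+\eps^2|\nabla b|^2\le C\Big(\alpha^4m(y)^2+\frac{\eps^2}{y^2}\Big)(\Psi'P)^2\le\frac CKWH .
\]
Also $\eps|b|\le C\eps W/y\le C\alpha W$. We fix $K$ large and then $\alpha$ small, so that \eqref{eq:barcond} holds and $K\alpha^2\le\frac1{128}$.

\medskip\noindent\emph{Step 4: conclusion.} We have $P\ge2^{-N(y)-1}\ge\sqrt y/2$ and $\Psi'\ge C^{-1}\exp(-K\alpha^4I)$. The term $\sqrt y$ in $\kappa$ then gives $H\ge C^{-1}\exp(-\alpha^2I/128)$. On the face $x_3=0$ we have $W\le C\eps P_N$, where now $N=N(y_0)$. By Lemma \ref{lem:bar}, every steady solution with $r=0$ and inflow $g$ supported on this face satisfies
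\begin{equation}\label{eq:weighted}
\|e\|^2\le C\exp(\alpha^2I/128)\int_{\Gamma_-}P_N\,g^2 .
\end{equation}

We use $\sqrt{1+z}\le1+z/2-z^2/16$, valid for $|z|\le\frac12$, in each factor of $P_N$. A sum $\sum_jn_j4^j$ with integers $|n_j|\le2$ vanishes only if all $n_j$ vanish. The mean of the resulting product is therefore the product of the means. Since $\sum_{j\le N}m(4^{-j})^2\ge\frac12\int_{y_0}^1m(y)^2dy/y\ge\frac12I-C$, we obtain
\begin{equation}\label{eq:hell}
\frac1{2\pi}\int_{-\pi}^\pi\sqrt{P_N}\,dx_1\le\prod_{j=0}^N\Big(1-\frac{a_j^2}{32}\Big)\le C\exp(-\alpha^2I/64).
\end{equation}

Fix a smooth $\phi(x)\ge0$ on $\overline D$ that vanishes on the other five faces but not identically on $x_3=0$. Let $e$, $e_1$ and $e_2$ be the steady solutions with $r=0$ and inflows $\phi$, $g_1=\phi1_{\{P_N>1\}}$ and $\phi-g_1$. Both $1_{\{P_N>1\}}$ and $P_N1_{\{P_N\le1\}}$ are at most $\sqrt{P_N}$. So \eqref{eq:weighted} and \eqref{eq:hell} give
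\[
\|g_1\|_{L^2(\Gamma_-)}^2\le C\exp(-\alpha^2I/64),\qquad\|e_2\|^2\le C\exp(-\alpha^2I/128).
\]
The function $e-\phi$ has zero inflow, and its source $-\omega\cdot\nabla\phi$ has zero angular mean. Identity \eqref{eq:id} with $\psi=1$ gives $\tau\|e^\perp\|^2\le C\|e^\perp\|$. Hence $\|\omega\cdot\nabla e\|=\|\sigma e^\perp\|\le C$, and
\[
\frac1C\le\int_{\{x_3=0\}\times V}\omega_3^2\phi e^2=-\int\omega\cdot\nabla(\omega_3\phi e^2)\le C\|e\|(1+\|e\|).
\]
For large $I$ it follows that $\|e_1\|\ge\|e\|-\|e_2\|\ge1/C$. Therefore $\lambda_{sb}\ge C^{-1}\exp(\alpha^2I/64)$, which proves (iii). \qed

\section{Discussion}\label{sec:4}
The exponential growth in $cT$ in \eqref{eq:old} is an artifact of Gr\"onwall's inequality. For symmetric kernels, the sensitivity of the error to the residuals is polynomial in the optical thickness, and we have determined its order for each part of the loss. The boundary loss depends on finer properties of the medium. It needs the weight $\tau$ when a cavity opens onto the boundary, and a bounded weight suffices for opaque media that satisfy \eqref{eq:dini}.

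The following questions are not settled here.
\begin{itemize}
\item Like \eqref{eq:old}, our estimates are a posteriori. They do not show that training produces a small loss, and we do not claim that the quadrature constant $C^*$ in \eqref{eq:KH} is uniform in the parameters.
\item The constants that multiply $I_m(\tau)$ in the upper and lower bounds differ.
\item Theorem \ref{thm:2} excludes re-entrant corners. For nonsymmetric kernels, such as frequency redistribution with a frequency-dependent $\sigma$, we prove only Theorem \ref{thm:1}(i), whose constant is exponential in $\|q\|_\infty$.
\end{itemize}

\appendix
\section{Estimates on the generalization error in arbitrary media}
For a solution $e$ of \eqref{eq:err} and a bounded function $\psi(x,v)$, write $e'=e(t,x,v')$ and
\[
\begin{gathered}
\B_-(\psi)=\frac1c\int_{D\times V}\psi e_0^2+\int_{\Gamma_-}|\omega\cdot n|\psi g^2,\qquad
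\B_+(\psi)=\frac1c\int_{D\times V}\psi e(T)^2+\int_{\Gamma_+}|\omega\cdot n|\psi e^2,\\
\Di(\psi)=\int\psi\Big(2ke^2+\int_Vq\,(e-e')^2dv'\Big).
\end{gathered}
\]
We omit the argument when $\psi=1$. By \eqref{eq:J}, $\B_-\le c^{-1}J_{tb}+J_{sb}$. The first lemma therefore gives Theorem \ref{thm:1}(i). Its $L^\infty$ contraction estimate is that of \cite{ES2}.

\begin{lemma}\label{lem:gen}
For square integrable data, \eqref{eq:err} has a unique solution. It is nonnegative if the data are, and $\|e\|^2\le C(d,\|q\|_\infty)(\B_-+\|r\|^2)$.
\end{lemma}

\begin{proof}
Let $\sigma=\int_Vq\,dv'$, and let $l(x,\omega)\le2$ be the distance from $x$ to $\partial D$ in the direction $-\omega$. Integration along characteristics turns \eqref{eq:err} into $e=e^{(0)}+\K e$, where
\begin{multline*}
\K e(t,x,v)=\int_0^{\min\{ct,l\}}\exp\Big(-\int_0^y(k+\sigma)(x-z\omega,v)\,dz\Big)\\
\times\int_Vq(x-y\omega,v,v')\,e(t-y/c,x-y\omega,v')\,dv'dy .
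\end{multline*}
The unscattered part $e^{(0)}$ solves \eqref{eq:err} with $Q$ replaced by $\sigma$. Characteristics have length at most $2$ and duration at most $2/c$, so $\|e^{(0)}\|\le(2\B_-)^{1/2}+2\|r\|$.

Let $\K_0$ be the steady version of $\K$ with $k=0$. Minkowski's inequality gives $\|\K e\|_{L^2(0,T)}\le\K_0\|e\|_{L^2(0,T)}$ pointwise in $(x,v)$. As $\K_0$ is positive, the $L^2$ operator norms satisfy $\|\K^j\|\le\|\K_0^j\|$.

For $\phi\ge0$ we have $\K_0\phi\le\|q\|_\infty\int_0^l\bar\phi(x-y\omega)\,dy$. Thus $\K_0$ is bounded on $L^2$, and
\[
\overline{\K_0\phi}(x)\le C\int_D|x-z|^{1-d}\,\bar\phi(z)\,dz .
\]
By Young's inequality, each such convolution lowers the reciprocal Lebesgue exponent by $1/(2d)$. Hence $\K_0^{d+1}$ maps $L^2$ boundedly into $L^\infty$. Finally $\K_01\le1-\exp(-2\|q\|_\infty)$, so $\K_0$ is a strict contraction on $L^\infty$. It follows that $\sum_j\|\K^j\|\le C(d,\|q\|_\infty)$. The representation $e=\sum_j\K^je^{(0)}$ gives all the claims.
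\end{proof}

From now on $q$ is symmetric.

\begin{lemma}
If $\psi(x,v)$ is bounded and Lipschitz in $x$, uniformly in $v$, then
\begin{equation}\label{eq:id}
\B_+(\psi)+\Di(\psi)+\int(Q\psi-\omega\cdot\nabla\psi)\,e^2=\B_-(\psi)+2\int\psi re .
\end{equation}
\end{lemma}

\begin{proof}
Multiply \eqref{eq:err} by $2\psi e$ and apply Green's formula. For the scattering term, use $2eQe=Q(e^2)+\int_Vq(e-e')^2dv'$, and move $Q$ onto $\psi$ by symmetry.
\end{proof}

The next lemma, with $\gamma=0$, gives Theorem \ref{thm:1}(ii). Its proof uses a multiplier of the type familiar from kinetic moment lemmas \cite{LP}.

\begin{lemma}\label{lem:univ}
Let $\Theta_0=2+4\tau$. Let $\gamma(x)\ge0$ be measurable, with $\langle Q(x)\phi,\phi\rangle\ge\gamma(x)|\phi^\perp|_V^2$ for all $\phi$. Then
\begin{equation}\label{eq:univ}
\|e\|^2\le5\Theta_0\B_-+13R^2,\qquad R^2:=\Theta_0^2\|\bar r\|^2+\int\frac{\Theta_0^2}{1+\Theta_0\gamma}(r^\perp)^2 .
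\end{equation}
In the time-dependent case, also
\begin{equation}\label{eq:short}
\|e\|^2\le2cT\B_-+4c^2T^2\|r\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
With $\psi=1$, identity \eqref{eq:id} reads
\[
X:=\B_++\Di=\B_-+2\int re .
\]
On $(0,t)$ it gives $c^{-1}\|e(t)\|_0^2\le\B_-+2\|r\|\|e\|$. Integration in $t$ and Young's inequality yield \eqref{eq:short}.

Choose the origin so that $|x|\le1$ on $D$, and take $\psi=-x\cdot\omega$. Then $|\psi|\le1$ and $-\omega\cdot\nabla\psi=1$. With $\psi'=\psi(x,v')$, we also have $(\psi-\psi')^2\le2(1-\omega\cdot\omega')$. By symmetry,
\[
\langle Q\psi,e^2\rangle=\iint q\,(\psi-\psi')(e-e')\,e\,dv\,dv' .
\]
The Cauchy--Schwarz inequality and \eqref{eq:tau} give $|\int(Q\psi)e^2|\le(2\tau\Di)^{1/2}\|e\|$. So \eqref{eq:id} implies
\[
\|e\|^2\le\B_-+X+(2\tau X)^{1/2}\|e\|+2\|r\|\|e\|,
\]
and hence
\begin{equation}\label{eq:mor}
\|e\|^2\le2\B_-+\Theta_0X+8\|r\|^2 .
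\end{equation}

Put $Y^2=\|e\|^2+\Theta_0\int\gamma(e^\perp)^2$. Then $Y^2\le\|e\|^2+\frac12\Theta_0X$ and $\Theta_0\int re\le RY$. Taking $\phi=\omega_i$ and using \eqref{eq:form} shows that $\gamma\le\tau$. Thus $1+\Theta_0\gamma\le\Theta_0^2/4$ and $4\|r\|^2\le R^2$. Now \eqref{eq:mor} gives
\[
Y^2\le2\B_-+\tfrac32\Theta_0X+2R^2\le\tfrac52\Theta_0\B_-+3RY+2R^2 .
\]
Since $3RY\le\frac12Y^2+\frac92R^2$, this proves \eqref{eq:univ}.
\end{proof}

\section{Estimates on the generalization error in media that are opaque near the boundary}
Let $M_{ij}=\langle\omega_i,\chi_j\rangle$. By (H2), $M_{ij}=\langle Q\chi_i,\chi_j\rangle/(\tau s)$, so $M$ is symmetric. For a unit vector $\xi$, \eqref{eq:form} gives
\[
\tau s/d=\langle Q(\chi\cdot\xi),\omega\cdot\xi\rangle\le(\tau s\,\xi\cdot M\xi)^{1/2}\tau^{1/2}.
\]
The eigenvalues of $M$ therefore lie in $[\beta/d^2,1/\beta]$.

Supersolutions built from the diffusion expansion are a classical tool \cite{BSS}. The next lemma needs only an approximate one. Its defect has zero mean in $v$, so it can be paired with the dissipation and enters quadratically.

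\begin{lemma}\label{lem:bar}
Let (H2) hold for almost every $x\in D$. Let $W:\overline D\to(0,\infty)$ and $b:\overline D\to\R^d$ be Lipschitz, put $H=-\nabla\cdot(Mb)$, and assume that
\begin{equation}\label{eq:barcond}
\eps|b|\le\frac\beta2W,\qquad|sb-\nabla W|^2+\eps^2|\nabla b|^2\le\frac{\beta^3}{16}WH .
\end{equation}
Then every solution of \eqref{eq:err} with $r=0$ and $e_0=0$ satisfies
\[
\int He^2\le3\tau\int_{\Gamma_-}|\omega\cdot n|\,Wg^2 .
\]
\end{lemma}

\begin{proof}
Take $\psi=W+\eps\chi\cdot b$ in \eqref{eq:id}. Then $\frac12W\le\psi\le\frac32W$. Hence $\B_+(\psi)\ge0$ and $\Di(\psi)\ge\beta\tau\int W(e^\perp)^2$. Moreover,
\[
Z:=Q\psi-\omega\cdot\nabla\psi=\omega\cdot(sb-\nabla W)-\eps\sum_{i,j}\omega_i\chi_j\partial_ib_j .
\]
Thus $\bar Z=\eps H$. By \eqref{eq:barcond}, $A:=\sup_v|Z^\perp|\le2\sup_v|Z|$ satisfies $A^2\le\frac12\beta WH$. At almost every $(t,x)$,
\[
|\langle Z^\perp,e^2\rangle|=|\langle Z^\perp,e^2-\bar e^2\rangle|\le2A|e^\perp|_V|e|_V\le\beta\tau W|e^\perp|_V^2+\tfrac12\eps H|e|_V^2 .
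\]
Inserting these bounds in \eqref{eq:id} gives $\frac12\eps\int He^2\le\frac32\int_{\Gamma_-}|\omega\cdot n|Wg^2$.
\end{proof}

\begin{lemma}\label{lem:con}
Assume (H1)--(H3). There are $\tau_0$ and $C$, depending only on $d,\rho,\beta$, such that for $\tau\ge\tau_0$ some smooth $W>0$ and $b$ satisfy \eqref{eq:barcond} in $D$, and
\[
W\le C\eps\quad\text{on }\partial D,\qquad H\ge C^{-1}\exp\big(-CI_m(\tau)\big)\quad\text{in }D .
\]
\end{lemma}

\begin{proof}
We will obtain \eqref{eq:barcond} with arbitrarily small constants. The substitution $\tilde x=M^{-1/2}x$, $\tilde b=M^{1/2}b$ turns $H$ into $-\nabla_{\tilde x}\cdot\tilde b$. It changes the diameter, the exterior radius, the constant in (H3) and the constants in \eqref{eq:barcond} by bounded factors. We may therefore take $M$ to be the identity.

Let $K\ge1$ and $L\ge\max\{K,4\}$ be constants to be chosen, and assume $L\eps\le\rho/2$. Until they are fixed, $C$ does not depend on $K$ or $L$.

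\medskip\noindent\emph{Step 1: definition.} Choose a finite $\eps$-dense subset of $\partial D$, and let $z_i$ be the centres of the exterior balls at its points. Put
\[
\delta(x)=\min_i|x-z_i|-\rho+L\eps .
\]
Then $\delta\ge L\eps$ on $\overline D$ and $\delta\le(L+1)\eps$ on $\partial D$. On the open $\eps$-neighbourhood $D^\eps$ of $D$, we have $(L-1)\eps\le\delta\le C$ and $|x-z_i|\ge\rho/2$. For $x$ in the Voronoi cell of $z_i$, let
\[
\pi(x)=z_i+\rho\frac{x-z_i}{|x-z_i|},
\]
so that $|x-\pi(x)|\le\delta(x)$ on $D^\eps$. Define a concave increasing function by
\[
\Psi(0)=0,\qquad\Psi'(y)=\exp\Big(-K\int_\eps^{\max\{y,\eps\}}m(z)^2\frac{dz}z\Big).
\]
It satisfies $y\Psi'(y)\le\Psi(y)\le y$, and $\Psi''=-Km^2\Psi'/y$ for $y>\eps$. Set
\[
W^0=\Psi(\delta),\qquad b^0=\frac{\nabla W^0}{s\circ\pi}.
\]
Let $W$ and $b$ be the convolutions of $W^0$ and $b^0$ with a standard nonnegative mollifier supported in $B(0,\eps)$.

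Fix $x\in\overline D$, and abbreviate $\delta_x=\delta(x)$, $m_x=m(\delta_x)$ and $\Psi'_x=\Psi'(\delta_x)$. Because $L\ge\max\{K,4\}$, the functions $\delta$, $m(\delta)$ and $\Psi'(\delta)$ vary by bounded factors on $B(x,\eps)$. By (H3), $|b^0-\nabla W^0/s(x)|\le Cm_x\Psi'_x$ on this ball. Convolving with the mollifier and with its gradient, we obtain at $x$
\begin{equation}\label{eq:c1}
\begin{gathered}
W\ge\tfrac12\delta_x\Psi'_x,\qquad|b|+\eps|\nabla^2W|\le C\Psi'_x,\\
|sb-\nabla W|+\eps|\nabla b|\le Cm_x\Psi'_x+C\eps|\nabla^2W| .
\end{gathered}
\end{equation}

\medskip\noindent\emph{Step 2: the divergence.} Let $a\ge0$ be a bounded Borel function. Each Voronoi cell is star-shaped about its centre $z_i$. In the cell, $a\circ\pi$ is constant on rays from $z_i$, and $\nabla W^0$ points outwards along them. When we integrate by parts along the rays against a nonnegative test function, the end points contribute nonpositively to the divergence. Thus, as distributions on $D^\eps$,
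\[
\nabla\cdot\big((a\circ\pi)\nabla W^0\big)\le(a\circ\pi)\Big(\Psi''(\delta)+\frac{2(d-1)}\rho\Psi'(\delta)\Big)\le\tfrac12(a\circ\pi)\Psi''(\delta)\le0 .
\]
The second inequality holds for large $K$, since $m(\delta)^2/\delta\ge1/C$. We take $a=1/s-1$ and $a=1$, and mollify. This gives, at $x$,
\begin{equation}\label{eq:c2}
H\ge-\Delta W\ge\frac{Km_x^2\Psi'_x}{C\delta_x}\ge\frac{\Psi'_x}C .
\end{equation}

\medskip\noindent\emph{Step 3: the Hessian.} On $B(x,\eps)$, the function $W^0$ is the minimum of the functions $\Psi(|\cdot-z_i|-\rho+L\eps)$. Since $\Psi$ is concave, their Hessians are bounded above by $C\Psi'_x$ times the identity. Such an upper bound passes to the minimum and then to $W$. With \eqref{eq:c2}, it gives
\begin{equation}\label{eq:c3}
|\nabla^2W|\le C(-\Delta W+\Psi'_x)\le CH .
\end{equation}
Combining \eqref{eq:c1}--\eqref{eq:c3} with $\delta_x\ge L\eps$, we find
\[
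\eps|b|\le\frac CLW,\qquad(m_x\Psi'_x)^2\le\frac CKWH,\qquad\eps^2|\nabla^2W|^2\le C\eps\Psi'_xH\le\frac CLWH .
\]
Fixing $K$ and then $L$ large proves \eqref{eq:barcond}, with $\tau_0=2L/\rho$. Finally, $W\le(L+2)\eps$ on $\partial D$, and \eqref{eq:c2} gives $H\ge C^{-1}\exp(-K(I_m(\tau)+C))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
By linearity, the data can be treated separately. Lemma \ref{lem:univ} with $\gamma=0$ bounds the contributions of $e_0$ and $r$. With $\gamma=\beta\tau$, it gives the last assertion of the theorem. It also bounds the contribution of $g$ when $\tau<\tau_0$. It remains to prove that
\begin{equation}\label{eq:goal}
\|e\|^2\le C\exp\big(CI_m(\tau)\big)\|g\|_-^2\qquad\text{if }r=0,\ e_0=0,\ \tau\ge\tau_0 .
\end{equation}

Fix a point $x_0\in U$ at which (H2) holds. Put $\tilde q=q$ in $U$, and $\tilde q(x,\cdot,\cdot)=s(x)q(x_0,\cdot,\cdot)/s(x_0)$ in $D\setminus U$. This kernel satisfies (H2) throughout $D$, with the same $\tau$, $s$ and $\chi$. Let $\tilde e$ be the solution for $\tilde q$ with the same data as $e$. By Lemmas \ref{lem:bar} and \ref{lem:con}, $\tilde e$ satisfies \eqref{eq:goal}.

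Choose a smooth $\theta$ that equals $1$ near $\partial D$ and $0$ near $D\setminus U$. Choose $\eta\in C_c^\infty(D)$ with $\eta=1$ on the support of $\nabla\theta$. Identity \eqref{eq:id} for $\tilde e$, with $\psi=\eta^2$, gives
\[
\beta\tau\|\eta\tilde e^\perp\|^2\le\int\eta\,(\omega\cdot\nabla\eta)\big(\tilde e^2-\bar{\tilde e}^2\big)\le C\|\eta\tilde e^\perp\|\|\tilde e\|,
\]
where we used $\bar\omega=0$. Thus $\|\eta\tilde e^\perp\|\le C\eps\|\tilde e\|$.

The function $e-\theta\tilde e$ solves \eqref{eq:err} for the kernel $q$, with zero initial and inflow data and with source $r_1=-(\omega\cdot\nabla\theta)\tilde e$. This source is supported in $U$ and satisfies
\[
\|r_1\|\le C\|\tilde e\|,\qquad\|\bar r_1\|\le C\|\eta\tilde e^\perp\|\le C\eps\|\tilde e\| .
\]
Lemma \ref{lem:univ} with $\gamma=\beta\tau1_U$ yields $\|e-\theta\tilde e\|\le C\|\tilde e\|$, and \eqref{eq:goal} follows.
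\end{proof}

\end{document}
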